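# Near-Optimal Random-Walk Optimization on Every Markov Chain via Intersection-Corrected Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random-walk optimization, a token carries a model along the trajectory of a Markov chain, and only the node holding the token can be queried. The number of steps needed to minimize a smooth and strongly convex sum is classical when the nodes are sampled independently. This paper determines it, up to logarithmic factors, for every finite irreducible chain, reversible or not. For condition number $\kappa$ and accuracy $\epsilon$, the answer is $(t_{\rm hit}+\sigma\sqrt\kappa)\log(1/\epsilon)$. Here $t_{\rm hit}$ is the maximal hitting time, and $\sigma$ measures the standard deviation of the mean hitting time over the choice of the starting node. The upper bound uses an unbiased gradient estimator that corrects two stretches of the walk by their intersections, and whose variance decays with the inverse square of their length. The lower bound holds for randomized protocols with gradient and proximal queries, without a span assumption. On three- and four-dimensional tori with $n$ nodes, the coefficient of $\sqrt\kappa$ drops from the conventional value $n$ to its optimal values $n^{2/3}$ and $n^{1/2}$, again up to logarithmic factors.

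## I. Introduction

### A. Context and Motivation

A token algorithm trains a model on distributed data by passing it from a node to a randomly chosen neighbor [1]–[3]. It requires no server and no routing table. Only one link is active at a time, so the number of steps of the walk is the total number of transmissions. The same model describes any finite-sum problem in which the sampled index follows a Markov chain that the optimizer does not control.

If successive nodes are independent and uniform, then $n$ equally smooth components with condition number $\kappa$ require about $n+\sqrt{n\kappa}$ steps [4]–[6]. On a sparse network, however, the token may stay in one region for a long time while its information about the other regions becomes stale.

For example, consider $n$ sensors on a three-dimensional periodic grid. Up to logarithms, the walk needs $n$ steps to visit all sensors and $n^{2/3}$ steps to forget its starting point. Acceleration with exact gradients therefore costs $n\sqrt\kappa$ steps. Waiting for independent samples costs $n^{7/6}\sqrt\kappa$ steps or more. We show that the optimal cost is $n+n^{2/3}\sqrt\kappa$, as a special case of a formula that holds for every chain.

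### B. State of the Art

**Optimization under Markovian sampling:** Stochastic gradient methods along a chain have rates controlled by the mixing time [7], [8], and they can be accelerated [9]. Their rates are sublinear when the local gradients do not vanish at the optimum. Linearly convergent token methods include Walkman, for least squares [2], and the methods of Hendrikx [3]. The latter include accelerated versions for the complete graph, together with an extension to general graphs.

The closest work is that of Even [10]. It proves a lower bound of order $t_{\rm hit}\sqrt\kappa$ for span-based methods, using an instance in which two nodes carry the curvature of the entire objective. It also gives a non-accelerated variance-reduced method whose rate is governed by $t_{\rm hit}$. Recurrence times likewise govern the non-convex guarantees of [11].

**Variance reduction and acceleration:** Katyusha attains the optimal rate under independent sampling by pulling its iterates toward a snapshot [4]. Nested snapshots were introduced for non-convex problems in [12], and a binary-tree version appears in [13]. Anchors at several time scales are used in the primal-dual method of [14]. Acceleration can also be derived from optimistic online learning [15], [16]. Our iteration builds on all of these ideas.

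**Intersections of random walks:** For lazy, reversible, transitive chains, Peres, Sauerwald, Sousi and Stauffer [17] showed that two independent trajectories intersect after a time comparable to the Euclidean norm of the relaxation times. They also showed that this time bounds the mixing time. On such chains, with equally smooth components, our parameter $\sigma$ equals this norm.

To the best of our knowledge, no earlier work gives matching bounds for a general chain, even when all components are equally smooth. In that case the hitting time can overestimate the coefficient of $\sqrt\kappa$ by a factor of order $\sqrt n$.

### C. Main Contributions

- **A formula for every chain:** We identify the *hitting-time spread* $\sigma$ as the optimal coefficient of $\sqrt\kappa$, up to logarithmic factors. The chain may be periodic or non-reversible, and the smoothness constants may differ across nodes.
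- **A new protocol:** *Random-walk optimization via intersection-corrected gradients* (RW-ICG) attains this rate. Its estimator has relative variance $O(\sigma^2/s^2)$ after time $s$, whereas a trajectory average has variance of order $1/s$.
- **A matching lower bound:** We construct hard instances from level sets of the hitting times. The bound allows unlimited memory and any dimension-independent amount of local computation.
- **Explicit rates:** We evaluate the formula on standard networks, obtaining polynomial improvements on tori of every fixed dimension above two.

### D. Organization and Notation

Sec. II states the problem, and Sec. III describes two baselines. Sec. IV presents RW-ICG and the main theorems, which are proved in Sec. V and the appendices. Sec. VI gives examples, and Sec. VII concludes. Unless stated otherwise, $O(\cdot)$ hides only absolute constants.

**Table I: Main symbols**

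| Symbol | Meaning |
|---|---|
| $\mathcal V$, $n$ | Set and number of nodes |
| $P$, $\pi$, $V_i$ | Transition matrix, stationary law, position at step $i$ |
| $L_v$, $L$, $\mu$, $\kappa$ | Local smoothness, total smoothness, strong convexity, $L/\mu$ |
| $\nu_v$, $\Lambda$ | Share $L_v/L$, and $\ln(3/\nu_{\min})$ |
| $t_{\rm hit}$, $\sigma$ | Maximal hitting time and hitting-time spread |
| $\mathcal C(\epsilon)$ | Optimal expected number of steps |

## II. Problem Statement

### A. Setting

Each node $v$ in a set $\mathcal V$ of size $n\ge2$ holds a function $f_v:\mathbb R^d\to\mathbb R$. The goal is to approximate

$$x^*=\arg\min_x f(x),\qquad f(x)=\sum_{v\in\mathcal V}f_v(x).$$

The token follows a Markov chain $V_0,V_1,\dots$ with transition matrix $P$. At step $i$, a protocol observes $V_i$ and makes finitely many adaptive calls to $f_{V_i}$. A call returns either the value and gradient at a chosen point, or a proximal point with a chosen center and step size. The protocol then stops with an output $\hat x$ or lets the token move. It may be randomized and may remember its entire history, but it cannot steer the walk.

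### B. Problem Definition

The protocol is given $P$, the target accuracy $\epsilon$, and the constants $\{L_v\}$ and $\mu$ defined below. It is *$\epsilon$-accurate* if two conditions hold for every dimension, every admissible instance, and every initial node:

- The output satisfies $\mathbb E\|\hat x-x^*\|^2\le\epsilon\|x^*\|^2$.
- The expected number of calls is at most a finite constant that does not depend on the dimension or the instance.

The constant in the second condition is arbitrary. The condition only prevents a protocol from learning an entire high-dimensional function in one visit.

The *cost* of a protocol is the worst-case expectation of its stopping step $\tau$. We write $\mathcal C(\epsilon)$ for the infimum of this cost over all $\epsilon$-accurate protocols.

### C. Technical Assumptions

**Assumption 1.** The matrix $P$ is irreducible, with stationary distribution $\pi$.

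**Assumption 2.** Each $f_v$ is convex and has an $L_v$-Lipschitz gradient, with $L_v>0$.

**Assumption 3.** The sum $f$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge2$, where $L=\sum_vL_v$.

Set $\nu_v=L_v/L$, $\nu_{\min}=\min_v\nu_v$ and $\Lambda=\ln(3/\nu_{\min})$. For equally smooth components, $\Lambda=\ln(3n)$. The usual objective $\mathbb E_{v\sim\pi}F_v(x)$, with $L$-smooth functions $F_v$, corresponds to $\nu=\pi$.

**Definition 1.** Let $\tau_v=\min\{i\ge0:V_i=v\}$, and put

$$H(u,v)=\mathbb E_u\tau_v,\qquad t_{\rm hit}=\max_{u,v}H(u,v),\qquad H_\nu(u,v)=\mathbb E_u\sum_{i<\tau_v}\frac{\nu_{V_i}}{\pi_{V_i}}.$$

Define $H_\nu^*$ in the same way for the reversed chain $P^*(u,v)=\pi_vP(v,u)/\pi_u$. The *hitting-time spread* $\sigma$ is given by

$$\sigma^2=\max_v\ \max\Big\{\operatorname{Var}_{u\sim\nu}H_\nu(u,v),\ \operatorname{Var}_{u\sim\nu}H^*_\nu(u,v)\Big\}.\tag{1}$$

For a reversible chain with $\nu=\pi$, this is simply $\sigma^2=\max_v\operatorname{Var}_{u\sim\pi}H(u,v)$. The spread is small if each target is about equally hard to reach from most starting points, however long it takes to reach.

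## III. Conventional Protocols

The two baselines below serve for comparison.

### A. Full-Gradient Protocol

The token can compute $\nabla f(x)$ by keeping $x$ fixed until it has visited all nodes. Matthews' bound states that the expected cover time of a finite irreducible chain, in discrete or continuous time, is at most $1+\ln n$ times its maximal hitting time [18, Ch. 2]. Nesterov's method [19] then gives

$$\mathcal C(\epsilon)=O\big(t_{\rm hit}\sqrt\kappa\,\log n\,\log(\kappa/\epsilon)\big).$$

### B. Mixing-Based Protocol

If $\pi$ and $\nu$ are uniform, the token can wait for the chain to mix and use the resulting samples in Katyusha [4]. Up to logarithms, this costs $t_{\rm mix}(n+\sqrt{n\kappa})$ steps, where $t_{\rm mix}$ is the mixing time. The better of the two baselines thus multiplies $\sqrt\kappa$ by

$$\min\{t_{\rm hit},\ t_{\rm mix}\sqrt n\}.\tag{2}$$

## IV. Random-Walk Optimization via Intersection-Corrected Gradients

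### A. RW-ICG

**Virtual clock:** At each visit to a node $v$, the token draws an independent exponential holding time with mean $\nu_v/\pi_v$. It performs the computations scheduled during this virtual time and then takes one step. This defines a continuous-time chain $(Y_r)_{r\ge0}$ with generator

$$Q=\operatorname{diag}(\pi_v/\nu_v)(P-I)$$

and stationary law $\nu$.

**Lemma 1 (Refresh).** There is a randomized waiting rule with expected virtual duration at most $11\sigma$ from any node, after which $Y$ has law $\nu$, independently of everything that preceded the wait.

*Proof:* See Appendix B.

**Intersection correction:** Given $s>0$, the token refreshes, observes a stretch of virtual length $s$, refreshes again, and observes a second such stretch. Let $\lambda_v$ and $\lambda'_v$ be the times spent at $v$ in the two stretches, each divided by $s\nu_v$. Define

$$\omega_v=\lambda_v+\lambda'_v-\lambda_v\lambda'_v=1-(1-\lambda_v)(1-\lambda'_v).\tag{3}$$

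The weight vanishes at unvisited nodes, and the correction $\lambda_v\lambda'_v$ is supported on the intersection of the stretches. In effect, the first stretch supplies a control variate for the second, as in two-stage Monte Carlo methods [20].

**Lemma 2.** For any fixed vectors $\{a_v\}$, the sum $\sum_v\omega_va_v$ has mean $\sum_va_v$, and

$$\mathbb E\Big\|\sum_v(\omega_v-1)a_v\Big\|^2\le\frac{16\sigma^2}{s^2}\sum_v\frac{\|a_v\|^2}{\nu_v}.$$

*Proof:* See Appendix C.

**Iteration:** RW-ICG runs in epochs of $T$ iterations, with parameters

$$K=\big\lceil\log_4\min\{\kappa,\nu_{\min}^{-1}\}\big\rceil,\quad T=2^K\Big\lceil\frac{34K\sqrt\kappa}{2^K}\Big\rceil,\quad\eta=\frac1{8K\sqrt{L\mu}},\quad\beta=8\sqrt\kappa .$$

Note that $1\le K\le\Lambda$ and $T\le36K\sqrt\kappa$.

Let $\mathcal I$ be the family of dyadic blocks $\{j2^k,\dots,(j+1)2^k-1\}\subseteq\{0,\dots,T-1\}$ with $0\le k<K$. Define

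$$\alpha_{t,i}=1+\frac1K\big|\{I\in\mathcal I:t,i\in I\}\big|\le2,\qquad\mathcal K_t=\{0\le k<K:2^k\text{ divides }t\}.$$

Starting from $x_0$, with $z_0=x_0$ and $g_{-1}=0$, the iterates for $t\ge1$ are

$$z_t=x_0-\eta\Big(\sum_{i=0}^{t-1}\alpha_{t,i}g_i+2g_{t-1}\Big),\qquad x_t=\frac{z_t+\beta\sum_{k\in\mathcal K_t}x_{t-2^k}}{1+\beta|\mathcal K_t|}.\tag{4}$$

If $2^K$ divides $t$, then $g_t=\nabla f(x_t)$. Otherwise, let $h_t$ be the largest power of two dividing $t$. The token draws fresh weights (3) with $s=4\sigma h_t$ and sets

$$g_t=g_{t-h_t}+\sum_v\omega_v\big(\nabla f_v(x_t)-\nabla f_v(x_{t-h_t})\big).\tag{5}$$

**Algorithm 1: RW-ICG**

1. Set $x_0=0$.
2. Repeat for $\lceil\log_2(\kappa/\epsilon)\rceil$ epochs:
   - For $t=0,\dots,T-1$:
     - If $t\ge1$, compute $x_t$ by (4).
     - If $2^K$ divides $t$, walk until every node has contributed to $g_t=\nabla f(x_t)$. Otherwise, compute $g_t$ by (5).
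   - Replace $x_0$ by $T^{-1}\sum_{t<T}x_t$.
3. Output $x_0$.

The sum in (5) can be accumulated along the way. Node $v$ contributes with weight $\lambda_v$ in the first stretch, stores this scalar, and contributes with weight $\lambda'_v(1-\lambda_v)$ in the second. The token carries $O(K)$ vectors, since each scale needs only its latest iterate, gradient estimate, and block sum.

### B. Complexity Analysis

**Theorem 1.** Under Assumptions 1–3, RW-ICG is $\epsilon$-accurate for every $\epsilon\in(0,1)$, and its cost is

$$O\Big(\Lambda^2\,\big(t_{\rm hit}+\sigma\sqrt\kappa\big)\log\frac\kappa\epsilon\Big).$$

**Theorem 2.** For every $P$, $\{L_v\}$ and $\mu$ allowed by Assumptions 1–3, and every $\epsilon\in(0,1/4)$,

$$\mathcal C(\epsilon)\ge\frac1{46}\Big(\frac{t_{\rm hit}}\Lambda+\frac{\sigma\sqrt\kappa}{\sqrt\Lambda}\Big)\ln\frac1{4\epsilon}.$$

Both theorems are proved in Sec. V. Together they give the following characterization.

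**Corollary 1.** There are absolute constants $c_1,c_2>0$ such that, for $\epsilon\le\min\{1/\kappa,1/16\}$,

$$\frac{c_1}\Lambda\le\frac{\mathcal C(\epsilon)}{(t_{\rm hit}+\sigma\sqrt\kappa)\ln(1/\epsilon)}\le c_2\Lambda^2 .$$

The remaining gap depends on neither $P$, $\kappa$ nor $\epsilon$. The time needed to find an individual node enters additively, and only the spread $\sigma$ multiplies $\sqrt\kappa$.

### C. Implementation with Local Information

The refresh rule of Lemma 1 uses the matrix $P$. It can be replaced by a wait that does not.

**Corollary 2.** Suppose that the token knows only $\epsilon$, $n$, $L$, $\mu$, $\nu_{\min}$, an upper bound $\bar\sigma\ge\sigma$, and the values $\pi_v$ and $L_v$ at its current node. Then there is an $\epsilon$-accurate protocol with cost

$$O\Big(\Lambda(\Lambda+\log\kappa)\big(t_{\rm hit}+\bar\sigma\sqrt\kappa\big)\log\frac\kappa\epsilon\Big).$$

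*Proof:* See Appendix B.

## V. Theoretical Analysis

We first show that an epoch halves the expected optimality gap. We then count its steps, and finally prove the lower bound.

### A. Error Decomposition

Condition on the history before an epoch. The weights (3) are bounded, so all expectations below are finite. Write $\delta_t=f(x_t)-f(x^*)$ and $D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Define

$$\mathcal D=\sum_{t=1}^{T-1}\sum_{k\in\mathcal K_t}D(x_{t-2^k},x_t),\qquad G_I=\sum_{t\in I}g_t,\qquad\mathcal B=\sum_{I\in\mathcal I}\|G_I\|^2 .$$

By (4), $z_t=x_t+\beta\sum_{k\in\mathcal K_t}(x_t-x_{t-2^k})$. Convexity therefore gives, for $t\ge1$,

$$\langle\nabla f(x_t),z_t-x^*\rangle\ge\delta_t+\beta\sum_{k\in\mathcal K_t}\big(\delta_t-\delta_{t-2^k}+D(x_{t-2^k},x_t)\big).$$

For $t=0$ the left side is at least $\delta_0$. At each scale $k$, the differences telescope to $\delta_{T-2^k}-\delta_0\ge-\delta_0$. Hence

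$$\sum_{t<T}\delta_t+\beta\mathcal D\le K\beta\delta_0+\underbrace{\sum_{t<T}\langle g_t,z_t-x^*\rangle}_{\mathtt{Reg}}+\underbrace{\sum_{t<T}\langle\nabla f(x_t)-g_t,z_t-x^*\rangle}_{\mathtt{Drift}} .\tag{6}$$

The term $\mathtt{Drift}$ need not have mean zero, because (5) reuses old errors that have already influenced $z_t$. Separating a regret term from a drift term is standard for stale gradients; see [21], and [22] for source-dependent delays. Here the block sums in (4) create a negative term in $\mathtt{Reg}$ that absorbs the drift at all scales at once.

### B. Bounding Individual Terms

Let $\mathcal S$ be the set of indices $j<T$ that are not multiples of $2^K$. For $j\in\mathcal S$, put

$$\xi_j=g_j-g_{j-h_j}-\big(\nabla f(x_j)-\nabla f(x_{j-h_j})\big),\qquad I_j=\{j,\dots,j+h_j-1\}\in\mathcal I .$$

Each application of (5) clears the lowest nonzero binary digit of the index. Unrolling the recursion gives

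$$g_t-\nabla f(x_t)=\sum_{j\in\mathcal S:\ t\in I_j}\xi_j .\tag{7}$$

A convex $L_v$-smooth function satisfies $\|\nabla f_v(x)-\nabla f_v(y)\|^2\le2L_v\big(f_v(y)-f_v(x)-\langle\nabla f_v(x),y-x\rangle\big)$ [19, Thm. 2.1.5]. Thus

$$\sum_v\|\nabla f_v(x)-\nabla f_v(y)\|^2/\nu_v\le2LD(y,x).$$

By Lemmas 1 and 2, the $\xi_j$ are martingale differences with conditional second moments at most $2LD(x_{j-h_j},x_j)/h_j^2$. Consequently,

$$\mathbb E\sum_{j\in\mathcal S}h_j^2\|\xi_j\|^2\le2L\,\mathbb E\mathcal D .\tag{8}$$

#### 1) Bounding $\mathtt{Reg}$

**Proposition 1.**

$$\mathbb E\,\mathtt{Reg}\le\frac{\|x_0-x^*\|^2}{2\eta}+2\eta L\delta_0+12\eta L\,\mathbb E\mathcal D-\frac\eta{2K}\mathbb E\mathcal B .$$

*Proof:* Let $G=\sum_{t<T}g_t$. Each index belongs to exactly $K$ blocks, so expanding the squares gives

$$\sum_t\sum_{i<t}\alpha_{t,i}\langle g_t,g_i\rangle=\frac12\|G\|^2+\frac{\mathcal B}{2K}-\sum_t\|g_t\|^2 .$$

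Moreover, $2\langle g_t,g_{t-1}\rangle\ge\|g_t\|^2-\|g_t-g_{t-1}\|^2$. Substituting (4) yields

$$\mathtt{Reg}\le\langle G,x_0-x^*\rangle-\frac\eta2\|G\|^2-\frac{\eta\mathcal B}{2K}+\eta\sum_{t<T}\|g_t-g_{t-1}\|^2 .$$

The first two terms sum to at most $\|x_0-x^*\|^2/(2\eta)$. In the last sum, the term $t=0$ is at most $2L\delta_0$.

For $t\ge1$, use (7) to split $g_t-g_{t-1}$ into a difference of true gradients and a signed sum of errors. The squared gradient differences total at most $2L\mathcal D$. Each $\xi_j$ occurs for at most two values of $t$, and distinct errors are orthogonal in expectation. By (8), the squared error terms therefore total at most $4L\,\mathbb E\mathcal D$ in expectation. The inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ completes the proof. ∎

#### 2) Bounding $\mathtt{Drift}$

Define

$$\Phi_j=\sum_{i,t\in I_j,\ i<t}\alpha_{t,i}g_i+2\sum_{i\in I_j\setminus\{\max I_j\}}g_i .$$

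By (4), the vector $\sum_{t\in I_j}z_t+\eta\Phi_j$ is determined by $g_0,\dots,g_{j-1}$.

**Lemma 3.** For any vectors $g_0,\dots,g_{T-1}$, we have $\sum_{j\in\mathcal S}\|\Phi_j\|^2/h_j^2\le48\,\mathcal B$.

*Proof:* See Appendix D.

**Proposition 2.**

$$\mathbb E\,\mathtt{Drift}\le\frac\eta{2K}\mathbb E\mathcal B+48\eta KL\,\mathbb E\mathcal D .$$

*Proof:* By (7) and the martingale property,

$$\mathbb E\,\mathtt{Drift}=-\mathbb E\sum_{j\in\mathcal S}\Big\langle\xi_j,\sum_{t\in I_j}(z_t-x^*)\Big\rangle=\eta\,\mathbb E\sum_{j\in\mathcal S}\langle\xi_j,\Phi_j\rangle .$$

Now use $\langle\xi_j,\Phi_j\rangle\le\|\Phi_j\|^2/(96Kh_j^2)+24Kh_j^2\|\xi_j\|^2$, together with Lemma 3 and (8). ∎

### C. Proof of the Upper Bound

Substitute both propositions into (6). The terms in $\mathcal B$ cancel. The terms in $\mathcal D$ can be dropped, since $(12+48K)\eta L\le7.5\sqrt\kappa\le\beta$. Using $\|x_0-x^*\|^2\le2\delta_0/\mu$, we get

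$$\frac1T\sum_{t<T}\mathbb E\delta_t\le\frac{K\beta+1/(\eta\mu)+2\eta L}T\,\delta_0\le\frac{17K\sqrt\kappa}T\,\delta_0\le\frac{\delta_0}2 .\tag{9}$$

By convexity, every epoch halves the expected gap. The initial gap is at most $L\|x^*\|^2/2$, so strong convexity gives the required accuracy after $\lceil\log_2(\kappa/\epsilon)\rceil$ epochs.

The next lemma relates virtual time to steps.

**Lemma 4.** We have $H_\nu(u,v)\le2t_{\rm hit}$ for all $u,v$, and $t_{\rm hit}\sqrt{\nu_{\min}}\le4\sigma$. The expected number of steps up to an integrable virtual stopping time $\Theta$ is at most $\mathbb E\Theta+t_{\rm hit}$.

*Proof:* See Appendix A.

An epoch computes $T/2^K\le36K\max\{1,\sqrt{\kappa\nu_{\min}}\}$ exact gradients. By Matthews' bound and Lemma 4, their total expected virtual duration is at most

$$72K(1+\ln n)\big(t_{\rm hit}+4\sigma\sqrt\kappa\big).$$

For each $k<K$, exactly $T/2^{k+1}$ iterations have $h_t=2^k$. Each takes expected virtual time at most $8\sigma2^k+22\sigma\le30\sigma2^k$. Together they take at most $15KT\sigma\le540K^2\sigma\sqrt\kappa$.

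Both $K$ and $1+\ln n$ are at most $\Lambda$. Summing over epochs and applying Lemma 4 gives the stated cost. Finally, the number of calls is at most a constant times the number of steps plus the number of iterations, and so its expectation is bounded independently of the instance. This proves Theorem 1. ∎

### D. Proof of the Lower Bound

For disjoint nonempty sets $A,B\subset\mathcal V$, define the capacity

$$\rho(A,B)=\sum_{u\in A}\pi_u\,\mathbb P_u(\text{the first visit to }A\cup B\text{ after step }0\text{ is in }B).$$

Start the walk at a node of $A$. A *switch* occurs when the walk visits one of the two sets and its previous visit to $A\cup B$ was in the other. Let $N$ be the number of switches up to the stopping step $\tau$.

The next three lemmas show that switches are slow for suitable sets, and that many switches are needed.

**Lemma 5.** For every protocol, $\mathbb EN\le2\rho(A,B)\,(\mathbb E\tau+t_{\rm hit})$.

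**Lemma 6.** There are singletons $A,B$ with $\rho(A,B)\le1/t_{\rm hit}$. There are also disjoint nonempty sets $A,B$ with

$$\nu(A)\le\nu(B)\qquad\text{and}\qquad\frac{\sqrt{\nu(A)}}{\rho(A,B)}\ge\frac\sigma{\sqrt{2\Lambda}} .$$

**Lemma 7.** Let $\ell=L\min\{\nu(A),\nu(B)\}$, and define $\theta>0$ by $\cosh\theta=1+2\mu/\ell$. For every $\epsilon$-accurate protocol with finite cost, there is a random admissible instance, independent of the walk, on which

$$\mathbb EN\ge\frac1{2\theta}\ln\frac1{4\epsilon}.$$

*Proofs:* See Appendices E and F.

Fix an $\epsilon$-accurate protocol with finite cost $C$. We first show that $t_{\rm hit}\le2C$.

Choose $u,v$ with $H(u,v)=t_{\rm hit}$, and start at $u$. In dimension one, give each node $w$ the function $\mu\nu_wx^2/2$, and add $\mp\mu x$ at node $v$, so that $x^*=\pm1$. On the event $\{\tau<\tau_v\}$ the two runs coincide, and their average squared error is at least one. This event therefore has probability at most $\epsilon$. The strong Markov property gives $t_{\rm hit}\le C+\epsilon t_{\rm hit}$, as claimed.

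Lemmas 5 and 7 now imply, for every pair $A,B$,

$$C\ge\frac1{12\,\theta\,\rho(A,B)}\ln\frac1{4\epsilon}.$$

For the singletons of Lemma 6, use $\theta\le\ln(2+4\mu/\ell)\le\ln(2+2/\nu_{\min})\le\Lambda$. For the other pair, use $\theta\le2\sqrt{\mu/\ell}=2/\sqrt{\kappa\nu(A)}$. This gives

$$C\ge\max\Big\{\frac{t_{\rm hit}}{12\Lambda},\ \frac{\sigma\sqrt\kappa}{34\sqrt\Lambda}\Big\}\ln\frac1{4\epsilon}.$$

Since $\max\{a/12,b/34\}\ge(a+b)/46$, Theorem 2 follows. ∎

## VI. Examples

### A. Equally Smooth Components

Consider the simple random walk on a connected vertex-transitive graph, with uniform $\nu$. Let $\gamma_2,\dots,\gamma_n$ be the nonzero eigenvalues of $I-P$, with eigenfunctions $\phi_j$ that are orthonormal in $L^2(\pi)$. The kernel of Appendix A is then $Z(u,v)=\sum_j\phi_j(u)\phi_j(v)/\gamma_j$.

By transitivity, all rows of $Z$ have the same norm and all diagonal entries are equal. Since $|Z(u,v)|\le Z(v,v)$ and the columns have mean zero, (A-1) gives

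$$\sigma^2=\sum_{j\ge2}\gamma_j^{-2},\qquad\sum_{j\ge2}\gamma_j^{-1}\le t_{\rm hit}\le2\sum_{j\ge2}\gamma_j^{-1}.$$

On a torus of side $m$ and fixed dimension $q$, the eigenvalue at frequency $k$ is of order $\|k\|^2/m^2$. Therefore $\sigma^2\asymp m^4\sum_{r\le m}r^{q-5}$ and $t_{\rm hit}\asymp m^2\sum_{r\le m}r^{q-3}$.

Table II collects the results. It also includes the deterministic directed cycle, for which $H(\cdot,v)$ takes each of the values $0,\dots,n-1$ once.

**Table II: Coefficient of $\sqrt\kappa$ (logarithms omitted in the conventional column)**

| Chain | $t_{\rm hit}$ | Conventional, (2) | Spread $\sigma$ |
|---|---|---|---|
| Complete graph or transitive expander | $n$ | $n^{1/2}$ | $n^{1/2}$ |
| Directed cycle | $n$ | $n$ | $n$ |
| Undirected cycle | $n^2$ | $n^2$ | $n^2$ |
| Torus, $q=2$ | $n\log n$ | $n$ | $n$ |
| Torus, $q=3$ | $n$ | $n$ | $n^{2/3}$ |
| Torus, $q=4$ | $n$ | $n$ | $(n\log n)^{1/2}$ |
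| Torus, $q\ge5$ | $n$ | $n^{1/2+2/q}$ | $n^{1/2}$ |

From dimension four onward, a nearest-neighbor walk matches independent sampling up to logarithms, although its mixing time is polynomial in $n$. Below dimension four, Theorem 2 rules this out when $\kappa\ge n$.

### B. Concentrated Smoothness

Suppose that $H(u,v)=t_{\rm hit}$ and $\nu_u,\nu_v\ge1/3$. By (A-3), one of $H_\nu(u,v)$ and $H_\nu(v,u)$ is at least $t_{\rm hit}/2$. Hence $\sigma\ge\sqrt{\nu_u\nu_v}\,t_{\rm hit}/2\ge t_{\rm hit}/6$. The order $t_{\rm hit}\sqrt\kappa$ found in [10] is thus the case of Corollary 1 in which two distant nodes hold a constant share of the smoothness.

## VII. Conclusion

For every finite irreducible chain, smooth and strongly convex random-walk optimization takes $(t_{\rm hit}+\sigma\sqrt\kappa)\log(1/\epsilon)$ steps, up to logarithmic factors. The spread $\sigma$ controls both the variance of the intersection-corrected estimator and the rate at which the walk can alternate between two sets of nodes.

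Open directions include closing the $O(\Lambda^3)$ gap, adapting to an unknown $\sigma$, and treating noisy gradients and time-varying chains.

## Appendix A: The Green Kernel and Proof of Lemma 4

Let $p_r(u,v)=\mathbb P_u(Y_r=v)/\nu_v$, and define

$$Z_r(u,v)=\int_0^r\big(p_a(u,v)-1\big)\,da,\qquad Z=Z_\infty .$$

The integral converges because a finite irreducible continuous-time chain mixes exponentially fast. All rows and columns of $Z_r$ and $Z$ have $\nu$-mean zero.

Integrating the backward equation gives $QZ(\cdot,v)=1-\mathbf 1_{\{v\}}/\nu_v$. Hence $Z(v,v)-Z(\cdot,v)$ vanishes at $v$ and is mapped by $Q$ to $-1$ elsewhere. These equations characterize the mean virtual hitting time of $v$, which is $H_\nu(\cdot,v)$. Reversing $P$ replaces $Q$ by its adjoint in $L^2(\nu)$, and thus transposes $Z$. Therefore

$$H_\nu(u,v)=Z(v,v)-Z(u,v),\qquad H^*_\nu(u,v)=Z(v,v)-Z(v,u).\tag{A-1}$$

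By (1), $\sigma$ is the largest $L^2(\nu)$ norm of a row or column of $Z$.

The semigroup property gives

$$Z(u,v)-Z_r(u,v)=\sum_wp_r(u,w)\nu_wZ(w,v)=\sum_wZ(u,w)\nu_wp_r(w,v).$$

The semigroup and its adjoint are contractions on $L^2(\nu)$. It follows that, for all $r$ and $v$,

$$\|Z_r(v,\cdot)\|_{L^2(\nu)}\le2\sigma,\qquad\|Z_r(\cdot,v)\|_{L^2(\nu)}\le2\sigma.\tag{A-2}$$

To prove Lemma 4, let $\psi$ solve $(I-P)\psi=1-\nu/\pi$. A solution exists because the right side has $\pi$-mean zero.

Let $S_r$ count the steps up to virtual time $r$, including self-loops. Its intensity at node $v$ is $\pi_v/\nu_v$, while $Q\psi=1-\pi/\nu$. Thus $S_r-r+\psi(Y_r)$ is a martingale with bounded jumps and bounded jump rate. Optional stopping gives

$$\mathbb E_uS_\Theta=\mathbb E_u\Theta+\psi(u)-\mathbb E_u\psi(Y_\Theta).$$

Taking $\Theta$ to be the hitting time of $v$ yields $H(u,v)=H_\nu(u,v)+\psi(u)-\psi(v)$. In particular, $\psi(u)-\psi(v)\le t_{\rm hit}$ for all $u,v$, which proves the last claim of the lemma. Adding the same identity with $u$ and $v$ exchanged gives

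$$H_\nu(u,v)+H_\nu(v,u)=H(u,v)+H(v,u).\tag{A-3}$$

This implies $H_\nu\le2t_{\rm hit}$. Together with (A-1), it also gives $t_{\rm hit}\le4\max_{u,v}|Z(u,v)|\le4\sigma/\sqrt{\nu_{\min}}$. ∎

## Appendix B: Proofs of Lemma 1 and Corollary 2

Let $b=4\sigma$. Waiting for a virtual time that is uniform on $[0,b]$ has transition density $1+Z_b(u,v)/b$ with respect to $\nu$. A *trial* consists of two independent waits of this kind. Its density is

$$\chi(u,v)=1+b^{-2}\sum_wZ_b(u,w)\nu_wZ_b(w,v).$$

By (A-2) and the Cauchy–Schwarz inequality, $|\chi(u,v)-1|\le1/4$.

We use the standard rejection construction of a strong stationary time [18]. After a trial from $u$ to $v$, accept with probability $3/(4\chi(u,v))$, and otherwise begin another trial. Given any history, a trial ends with acceptance at $v$ with probability $3\nu_v/4$. The accepted position therefore has law $\nu$, independently of the history before the wait. The expected duration is at most $(4/3)\cdot8\sigma\le11\sigma$. This proves Lemma 1.

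For Corollary 2, use $\bar\sigma$ in place of $\sigma$, and replace every refresh by $M=\lceil\log_4(8T)\rceil$ trials without rejection. The rows and columns of $\chi-1$ have mean zero, so the density after $M$ trials differs from one by at most $4^{-M}\le1/(8T)$.

The output of an epoch is a function of $x_0$ and of at most $2T$ stretches. Their joint law has density at most $(1+1/(8T))^{2T}\le e^{1/4}$ with respect to independent stationary stretches. Since the optimality gap is nonnegative, (9) gives a contraction factor of $e^{1/4}/2<2/3$. Hence $\lceil\log_{3/2}(\kappa/\epsilon)\rceil$ epochs suffice. The waits take virtual time $O(T\bar\sigma\log T)$ per epoch, and the rest of the count in Sec. V-C is unchanged. ∎

## Appendix C: Proof of Lemma 2

The two stretches are independent and stationary. Hence $\mathbb E\lambda_v=\mathbb E\lambda'_v=1$ and $\mathbb E\omega_v=1$. Splitting the double time integral according to the order of the two times gives

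$$\Gamma(u,v):=\operatorname{Cov}(\lambda_u,\lambda_v)=\frac1{s^2}\int_0^s\big(Z_r(u,v)+Z_r(v,u)\big)\,dr .$$

By (A-2), $\sum_v\nu_v\Gamma(u,v)^2\le16\sigma^2/s^2$ for every $u$.

By (3) and independence, $\mathbb E(\omega_u-1)(\omega_v-1)=\Gamma(u,v)^2$. Using the symmetry of $\Gamma$ and the inequality

$$2\langle a_u,a_v\rangle\le\frac{\nu_v}{\nu_u}\|a_u\|^2+\frac{\nu_u}{\nu_v}\|a_v\|^2,$$

we conclude that

$$\mathbb E\Big\|\sum_v(\omega_v-1)a_v\Big\|^2=\sum_{u,v}\Gamma(u,v)^2\langle a_u,a_v\rangle\le\sum_u\frac{\|a_u\|^2}{\nu_u}\sum_v\nu_v\Gamma(u,v)^2 .$$

The claim follows. ∎

## Appendix D: Proof of Lemma 3

Let $\mathcal L_j\subseteq\mathcal I$ consist of the left halves of all dyadic blocks of length at least two contained in $I_j$.

For $i<t$ in $I_j$, the smallest dyadic block containing both indices has $i$ in its left half $J$ and $t$ in its right half. The coefficient $\alpha_{t,i}\le2$ depends only on $|J|$, and each $i\in J$ is paired in this way with $|J|$ values of $t$. In addition, $I_j\setminus\{\max I_j\}$ is a disjoint union of members of $\mathcal L_j$. Hence

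$$\|\Phi_j\|\le\sum_{J\in\mathcal L_j}(2|J|+2)\|G_J\|\le4\sum_{J\in\mathcal L_j}|J|\,\|G_J\|.$$

Put $a=\sum_{k\ge1}2^{-k/2}=1+\sqrt2$. The family $\mathcal L_j$ has $2^{k-1}$ members of length $h_j2^{-k}$, so $\sum_{J\in\mathcal L_j}|J|^{3/2}\le ah_j^{3/2}/2$. The Cauchy–Schwarz inequality gives

$$\frac{\|\Phi_j\|^2}{h_j^2}\le8a\sum_{J\in\mathcal L_j}\Big(\frac{|J|}{h_j}\Big)^{1/2}\|G_J\|^2 .$$

The blocks $I_j$ are distinct, so each $J$ lies in at most one of them of each length. Summing over $j$ therefore gives at most $8a^2\mathcal B\le48\mathcal B$. ∎

## Appendix E: Proofs of Lemmas 5 and 6

*Lemma 5.* We may assume $\mathbb E\tau<\infty$. Let $\tau'$ be the first step at or after $\tau$ at which the walk is at $V_0$. Then $\mathbb E\tau'\le\mathbb E\tau+t_{\rm hit}$.

Since $V_{\tau'}=V_0$, the measure $u\mapsto\mathbb E\sum_{i<\tau'}\mathbf 1\{V_i=u\}$ is invariant under $P$. It therefore equals $\pi\,\mathbb E\tau'$. By the Markov property, the expected number of switches from $A$ to $B$ up to $\tau'$ is $\rho(A,B)\,\mathbb E\tau'$. There are equally many switches in the other direction, and $N$ is at most their total. ∎

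*Lemma 6.* Write $\rho=\rho(A,B)$. Say that a function *separates* $A$ and $B$ by $s$ if all its values on one set exceed all its values on the other by at least $s$. We claim that

$$\text{if a row or column of }Z\text{ separates }A\text{ and }B\text{ by }s>0,\text{ then }\rho\le1/s.\tag{E-1}$$

Let $\varphi(u)$ be the probability of reaching $A$ before $B$ from $u$, and set $\zeta_u=\pi_u((I-P)\varphi)(u)=-\nu_u(Q\varphi)(u)$. The vector $\zeta$ sums to zero and vanishes outside $A\cup B$. It is nonnegative on $A$, with total $\rho$. It is nonpositive on $B$, with total $-\rho$. Moreover,

$$\sum_uZ(v,u)\zeta_u=-\int_0^\infty(e^{rQ}Q\varphi)(v)\,dr=\varphi(v)-\sum_u\nu_u\varphi(u)\in[-1,1].$$

If row $v$ separates the sets by $s$, the left side has absolute value at least $\rho s$. This proves (E-1) for rows.

A column of $Z$ is a row for the reversed chain, and capacity is invariant under reversal [23]. Indeed, if $\varphi^*$ and $\rho^*$ are the corresponding quantities for $P^*$, then

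$$\rho=\langle\varphi^*,(I-P)\varphi\rangle_\pi=\langle(I-P^*)\varphi^*,\varphi\rangle_\pi=\rho^* .$$

Thus (E-1) also holds for columns.

Capacity does not depend on $\nu$. Applying (E-1) and (A-1) with $\nu=\pi$ gives $\rho(\{u\},\{v\})\le1/H(u,v)$, which is the first assertion.

For the second, take a row or column $F$ of $Z$ with $\nu$-variance $\sigma^2$, and let $\bar F$ be a $\nu$-median of $F$. One of the functions $(F-\bar F)_+$ and $(\bar F-F)_+$, call it $U$, satisfies $\sum_v\nu_vU_v^2\ge\sigma^2/2$.

Number the nodes so that $U_1\ge\dots\ge U_n$, and put $M_j=\nu_1+\dots+\nu_j$. Then

$$\sum_j\nu_j/M_j\le1+\ln(1/\nu_{\min})\le\Lambda .$$

Hence some $j$ satisfies $U_j^2M_j\ge\sigma^2/(2\Lambda)$. Take $A=\{1,\dots,j\}$ and $B=\{v:U_v=0\}$. These sets are disjoint, $\nu(B)\ge1/2\ge\nu(A)$, and $F$ separates them by $U_j$. The assertion follows from (E-1). ∎

## Appendix F: Proof of Lemma 7

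We split Nesterov's chain function [19] between two sets of nodes, as in [10], [24], [25], and hide it by a random rotation, as in [6]. Writing it in terms of distances to bounded sets allows queries of arbitrary norm.

*The instance.* Put $\delta=\epsilon/2$, and choose an integer $m\ge2$ with $e^{-\theta m}\le\delta$. A slack $c>0$ and a dimension $d>m$ will be fixed below, in this order.

Let $b_1,\dots,b_m$ be a uniformly random orthonormal family in $\mathbb R^d$. Write $x[j]=\langle x,b_j\rangle$ and $x[0]=1$. For $1\le j\le m$, *constraint $j$* is

$$|x[j]-x[j-1]|\le c .$$

Within the ball of radius $\sqrt m$ about the origin, let $\mathcal X_A$ be the set defined by the even constraints and $\mathcal X_B$ the set defined by the odd ones. Both are compact and convex, and both contain $\sum_jb_j$. For $S\in\{A,B\}$ and $v\in S$, set

$$f_v(x)=\frac{\mu\nu_v}2\|x\|^2+\frac{\ell\nu_v}{4\nu(S)}\operatorname{dist}^2(x,\mathcal X_S).$$

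All other nodes receive only the first term. The squared distance to a convex set is convex and $2$-smooth. Thus $f_v$ has smoothness at most $\mu\nu_v+L_v/2\le L_v$, and the instance is admissible.

*The minimizer.* Projection onto the ball does not increase $f$, so $x^*$ lies in the ball. By reflection symmetry, $x^*$ lies in the span of the $b_j$, as do the projections of points of this span onto $\mathcal X_A$ and $\mathcal X_B$. Hence the coordinate vector $y^c\in\mathbb R^m$ of $x^*$ depends neither on $d$ nor on the rotation.

As $c\downarrow0$, the two sets converge in Hausdorff distance to their versions with $c=0$. Strong convexity then gives $y^c\to y^0$.

For $c=0$, omitting the ball constraint gives the objective

$$\frac\mu2\|y\|^2+\frac\ell4(y_1-1)^2+\frac\ell8\sum_{j=2}^m(y_j-y_{j-1})^2 .$$

Its minimizer is nonzero. It lies in $[0,1]^m$, since clipping does not increase the objective. Its projections onto the two affine constraint sets also lie in $[0,1]^m$, and hence in the ball. Restoring the ball constraint leaves the objective unchanged at this point and does not decrease it elsewhere. This minimizer is therefore $y^0$.

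The optimality conditions for $2\le j\le m$ are $y_{j-1}+y_{j+1}=2y_j\cosh\theta$, with $y_{m+1}=y_m$. Thus $y_j^0$ is a positive multiple of $\cosh((m+\tfrac12-j)\theta)$, and $e^{-\theta}y^0_j\le y^0_{j+1}\le y^0_j$. For integers $0\le k\le m/2$, it follows that

$$\sum_{j>k}(y^0_j)^2\ge e^{-2\theta k}\sum_{j\le m-k}(y_j^0)^2\ge\tfrac12e^{-2\theta k}\|y^0\|^2 .$$

By continuity, we can fix $c>0$ such that $y^c\ne0$ and, for every integer $k\ge0$,

$$\sum_{j>k}\big(|y^c_j|-c/2\big)_+^2\ge\big(\tfrac12e^{-2\theta k}-\delta\big)\|y^c\|^2 .\tag{F-1}$$

For $k>m/2$ the right side is negative, so only finitely many conditions are involved.

*One new direction per switch.* The answer to a call at a node of $S$ is determined by a single projection onto $\mathcal X_S$. For a value and gradient, this is the projection of the query. For a proximal call with center $x$ and step size $a$, it is the projection of $x/(1+a\mu\nu_v)$. Calls outside $A\cup B$ reveal nothing about the rotation.

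By Markov's inequality, there is an integer $R$, independent of $d$, such that the protocol makes more than $R$ calls with probability at most $\delta$.

Consider an auxiliary run with the same walk and random seed. In this run, a call made after exactly $k$ switches is answered with all constraints of index greater than $k$ deleted. Record the projections used in its first $R$ calls. If the run stops after at most $R$ calls, also record the projection of its output onto the ball.

Call a point recorded after $k$ switches *good* if its inner product with $b_l$ has absolute value at most $c/2$ for every $l>k$. The part of the auxiliary run before switch $k+1$ is determined by the walk, the seed, and $b_1,\dots,b_k$. Given these, each $b_l$ with $l>k$ is uniform on the unit sphere of a subspace of dimension $d-k$. Recorded points have squared norm at most $m$. Chebyshev's inequality and a union bound over the points, $k$ and $l$ show that some recorded point is not good with probability at most

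$$\frac{4(R+1)m^3}{c^2(d-m)} .$$

Choose $d$ so that this is at most $\delta$.

At a node of $A$ the number $k$ of switches is even, and at a node of $B$ it is odd. The constraints deleted from the queried set therefore have indices $k+2,k+4,\dots$, and they involve only the vectors $b_l$ with $l>k$. A good projection satisfies these constraints, so it is also the projection onto the true set. By induction, if all recorded points are good, the two runs receive the same answers to their first $R$ calls.

*Conclusion.* With probability at least $1-2\delta$, the runs coincide and the projected output is good. Projection onto the ball does not increase the distance to $x^*$. On this event, $\|\hat x-x^*\|^2$ is therefore at least the left side of (F-1) with $k=N$. Since $\|x^*\|=\|y^c\|$, accuracy implies

$$\epsilon\ge\tfrac12\,\mathbb Ee^{-2\theta N}-2\delta .$$

Thus $\mathbb Ee^{-2\theta N}\le4\epsilon$, and Jensen's inequality completes the proof. ∎
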